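# The Complexity of Robustness Certificates for Randomly Smoothed Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact $\ell_0$ robustness of a randomly smoothed decision tree is computable in polynomial time when no feature occurs twice in the tree. We determine what happens without this restriction. Suppose that each feature occurs at most $k\ge2$ times, and that the worst prediction probability within radius $r$ is wanted to additive error $\epsilon$. Up to a polynomial in the size of the tree, the complexity is

$$\exp\big(2^{\tilde\Theta(\Lambda)}\big),\qquad \Lambda=\min\Big\{\log r,\ \frac{\log k\,\sqrt{\log r}}{\epsilon}\Big\},$$

where $\tilde\Theta$ hides a factor $(\log\log r)^2$. The upper bound is a deterministic algorithm, and the lower bound assumes only $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. For fixed $k$ and $\epsilon$, the exponential cost of exhaustive search thus drops to $2^{r^{o(1)}}$. Under the same assumption, this case is neither NP-hard nor solvable in quasi-polynomial time.

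## 1 Introduction

Randomized smoothing certifies a classifier from one number, the probability of its prediction under input noise [4, 16]. The resulting certificates are optimal over all classifiers, but can be far from the truth for the classifier at hand. Lee, Yuan, Chang and Jaakkola [17] derived the optimal certificate for a discrete noise and measured this gap. On binarized MNIST at $\ell_0$ radius 2, they certified an accuracy of 0.774, while exhaustive search gave 0.926. They called for certificates that use the structure of the classifier, and gave an exact one for decision trees in which each feature occurs at most once.

That restriction is severe. Ordinary trees test a useful feature in many branches, and different trees of a forest share features. The adversary's choices in different subtrees are then coupled, and the dynamic program of [17] is no longer exact. To our knowledge, no method with guaranteed accuracy has avoided a cost exponential in the radius, even when each feature occurs twice.

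We give an algorithm and a nearly matching lower bound in terms of the radius $r$, the number $k$ of occurrences, and the accuracy $\epsilon$. Table 1 lists the resulting regimes.

**Table 1:** Complexity of certification, up to a polynomial in the size of the model. Here $a,b\in[0,1]$.

| Occurrences $k$ | Accuracy $\epsilon$ | Complexity |
|---|---|---|
| $1$ | exact | polynomial [17] |
| fixed, at least $2$ | fixed | $\exp(2^{\tilde\Theta(\sqrt{\log r})})$ |
| $2^{(\log r)^a}$ | $\frac12(\log r)^{-b}$ with $a+b<\frac12$ | $\exp(2^{\tilde\Theta((\log r)^{1/2+a+b})})$ |
| $2^{(\log r)^a}$ | $\frac12(\log r)^{-b}$ with $a+b\ge\frac12$ | NP-hard |

Both bounds come from one effect. In a tree of depth $D$, the adversary can randomize about an $\epsilon/\sqrt D$ fraction of its bits and lose only $\epsilon$. Two nodes whose paths differ in many more than $\sqrt D/\epsilon$ places are then reached with very different probabilities. If they want opposite values for a shared feature, the less likely node can be ignored. Only conflicts between similar paths remain, and these can be confined to sets of $2^{\tilde O(\sqrt D/\epsilon)}$ nodes. Conversely, a tree can penalize the adversary strongly enough to preserve all conflicts on that scale.

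## 2 Related Work

The standard $\ell_0$ certificates for smoothed classifiers depend only on class probabilities [2, 17]. In continuous domains they can be strengthened using derivatives [21] or additional noise distributions [7, 19]. These works do not determine the time needed to approach the exact certificate of a given model.

Without smoothing, a single tree can be verified in linear time [3], whereas ensembles are NP-hard to verify [13]. With smoothing, Horváth et al. [11] compute exact prediction probabilities for ensembles of stumps and certify from those. The closest result is the dynamic program of [17], whose recursion over nodes we replace by a recursion over sets of nodes.

Our adversary can be viewed as a single player with imperfect recall whose moves are corrupted by noise. Such games are NP-hard in general [14, 23]. A smoothed tree differs in that the player can bias every random move, which is what our algorithm exploits. Running times of the form $\exp(2^{\log^\delta n})$ are also known to be nearly optimal for polylogarithmic approximation of group Steiner trees [6]. We do not use the Exponential Time Hypothesis, whose refutation is reported in [20, §2.1]. Our assumption is weaker than the Almost-ETH proposed there.

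Several tools are borrowed. The $\sqrt D$ stability bound is in the spirit of O'Donnell and Servedio [22]. Multiplying square-root moments goes back to Kakutani [12], and is a standard route to localization for directed polymers [5]. Discarding a little weight to enable dynamic programming follows Baker [1], and we choose what to discard by region growing [18].

## 3 Certification Methodology

Fix a rational $\alpha\in(1/2,1)$ and let $\beta=1-\alpha$. As in [17], the randomization $\phi$ flips each coordinate of $x\in\{0,1\}^d$ independently with probability $\beta$. Constants may depend on $\alpha$, and $\log$ has base 2. The results are stated in §3.1 and motivated in §3.2. The algorithm is developed in §3.3–3.4 and the lower bound in §3.5. Appendix A contains the proofs.

### 3.1 A Framework for Classifier-Aware Certificates

A *read-$k$ forest* consists of at most $k$ decision trees in which each feature labels at most $k$ nodes in total. Repeated tests on one path can be removed, so we assume there are none. The classifier $f$ picks a uniformly random tree and outputs the class $y$ with the rational probability stored at the leaf reached. Let $s$ be the bit length of $(f,x)$.

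**Exact and approximate certificates.** The exact certificate at radius $r$ is

$$p_r(x)=\min_{\|\bar x-x\|_0\le r}\Pr(f(\phi(\bar x))=y).$$

An *$\epsilon$-certificate* is a number in $[p_r(x)-\epsilon,\ p_r(x)]$. If it exceeds $1/2$, the prediction is robust at radius $r$. It does exceed $1/2$ whenever $p_r(x)>1/2+\epsilon$. Put

$$\Lambda=\min\{\log r,\ \epsilon^{-1}\log k\,\sqrt{\log r}\}.$$

**Theorem 1.** *Let $r\ge4$, $2\le k\le r$ and $1/r\le\epsilon\le1/2$. An $\epsilon$-certificate for any read-$k$ forest can be computed deterministically in time*

$$\mathrm{poly}(s)\cdot\exp\big(2^{O(\Lambda(\log\log r)^2)}\big).$$

Recall that $\mathrm{SUBEXP}=\bigcap_{c>0}\mathrm{DTIME}(2^{n^c})$.

**Theorem 2.** *Let $k=k(r)$ and $\epsilon=\epsilon(r)$ be computable in time $\mathrm{poly}(r)$ and lie in the above range for large $r$. Suppose that $\Lambda$ grows by at most a constant factor when $r$ doubles. If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then for some $c>0$ no deterministic algorithm computes $\epsilon$-certificates in time $\mathrm{poly}(s)\exp(2^{c\Lambda})$, even for a single read-$k$ tree. If $\Lambda=\Omega(\log r)$, the problem is NP-hard.*

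In particular, the exact certificate is NP-hard already for $k=2$. For fixed $k$ and $\epsilon$, Theorem 1 gives time $2^{s^{o(1)}}$, so that case cannot be NP-hard unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

**Policies.** By swapping children we may take $x=0$. Give each leaf a *payoff* equal to one minus its stored probability. A *policy* $\pi$ assigns a bit to each decision node, and may give different bits to nodes with the same feature. Its *walk* starts at a uniformly random root and, at each node $u$, takes branch $\pi(u)$ with probability $\alpha$.

The *weight* $w_\pi(u)$ is the probability of visiting $u$, and $G(\pi)$ is the expected payoff. An input $z$ is the policy that assigns $z_i$ to every node labelled $i$. Thus

$$1-p_r(0)=\mathrm{OPT}:=\max_{\|z\|_0\le r}G(z).$$

We use two elementary facts throughout.

- The weights at depth $j$ lie in $[\beta^j/k,\alpha^j]$ and sum to at most 1.
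- Changing the policy or the forest only at or below a set $Y$ of nodes changes $G$ by at most $\sum_{u\in Y}w_\pi(u)$.

### 3.2 A Warm-up Example: the Majority Tree

The dependence on $r$ matters because smoothed trees can be robust at radii far larger than their depth.

**Proposition 3.** *Take a complete tree of depth $D$ with a different feature at every node. Let it output $y$ exactly when at most $D/2$ of the bits it reads are ones. At $x=0$ the smoothed tree is robust at radius $2^{\Omega(D)}$, whereas a certificate that uses only the prediction probability gives radius $O(D)$.*

**Discussion.** To control a level of this tree, the adversary must pay for exponentially many nodes, since it does not know where the noise will lead. The robust radius is therefore polynomial in the size of the tree. At such radii, classifier-agnostic certificates say nothing and exhaustive search takes time $2^{s^{\Omega(1)}}$.

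### 3.3 A General Lemma for Random Resets

Consider a read-$k$ forest of depth at most $D$. Let $\mathrm{lit}(u)$ be the set of (feature, branch) pairs on the path to $u$. We call these pairs *literals*, and define

$$\Delta(u,v)=|\mathrm{lit}(u)\,\triangle\,\mathrm{lit}(v)|.$$

This is a pseudometric, and it bounds the difference between the depths of $u$ and $v$. Set

$$\theta=\epsilon\sqrt{\frac{\alpha\beta}{D}},\qquad c_0=\frac\beta8\Big((\alpha/\beta)^{1/4}-1\Big)^2,\qquad L=\Big\lceil\frac{\ln(kD^2/\epsilon)}{c_0\theta}\Big\rceil .$$

The *reset* of a policy $\pi$ on a set $A$ of features is the following random policy $\tilde\pi$. Independently for each $i\in A$, with probability $\theta$, all nodes labelled $i$ receive one common uniformly random bit. All other nodes keep their bits. Write $\tilde w=w_{\tilde\pi}$ and $\bar w=\mathbb E\tilde w$.

The *leader* of a feature is its node of largest $\tilde w$, with ties broken in a fixed order. A decision node is *stray* if its $\Delta$-distance from the leader of its feature exceeds $L$.

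**Lemma 4.** *Every reset has the following properties.*

*(a) Averaged over the reset, the walk of $\tilde\pi$ is within total variation distance $\epsilon$ of the walk of $\pi$. This also holds for walks started at any given node.*

*(b) If $A$ contains all features on the paths to $u$ and $v$, then*

$$\mathbb E\sqrt{\tilde w(u)\tilde w(v)}\le e^{-c_0\theta\Delta(u,v)}\sqrt{\bar w(u)\bar w(v)},\qquad \mathbb E\sqrt{\tilde w(u)}\le e^{-c_0\theta\,\mathrm{depth}(u)}\sqrt{\bar w(u)}.$$

*(c) Let $I$ be a set of features, and let $A$ contain all features on paths to nodes labelled by $I$. The stray nodes labelled by $I$ have expected total weight at most $\epsilon$.*

**Discussion.** The reset is nearly free by (a), and by (c) each feature then matters only near its leader. Neither effect involves the leaf payoffs.

### 3.4 A Dynamic Program for Read-$k$ Forests

From now on let $D=\lceil\log(kr/\epsilon)/\log(1/\alpha)\rceil$. Write $u_j$ for the ancestor of $u$ at depth $j$. We first arrange that similar paths stay similar at every depth.

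**Lemma 5.** *In time polynomial in $s$ and $D$, one can replace subtrees by leaves so that $\mathrm{OPT}$ changes by at most $2\epsilon$, the depth is at most $D$, and for some $M=O(L)$,*

$$\Delta(u,v)\le2L\ \Longrightarrow\ \Delta(u_j,v_j)\le M\quad\text{for all } j\le\min\{\mathrm{depth}(u),\mathrm{depth}(v)\}.\tag{1}$$

For the rest of this subsection, all quantities refer to the new forest. Let $g(u)$ be the expected payoff of the walk started at $u$ under the input $0$. Set $\tau_1=kD^2/r$ and $\tau_2=\epsilon/r$. Let $B=2^{O(L\log(D/\epsilon))}$ be the bound specified in §A.5.

**Plans.** A *plan* consists of an ancestor-closed set $U$ of decision nodes, bits $\pi(u)$ for $u\in U$, and a partition of $U$ into *bags*. Each bag holds at most $B$ nodes, all of one depth. We require three conditions.

- **(P1)** The roots in $U$ form one bag. The parents of the nodes of any other bag lie in one bag. If $u,v\in U$ have their parents in the same bag and $\Delta(u,v)\le M$, then $u$ and $v$ lie in the same bag.
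- **(P2)** Two nodes with the same feature have the same bit if the bag of one equals, or is an ancestor of, the bag of the other.
- **(P3)** If $\pi(u)=1$, then $w_\pi(u)\ge\tau_1$.

By (P1) the bags form a tree, and (P2) asks for consistency only along its branches. Condition (P3) takes the place of the $\ell_0$ budget.

An *exit* is a node outside $U$ that is a root or has its parent in $U$. It *pays* if it is a leaf or has weight below $\tau_2$. The *value* of the plan is $\sum_e w_\pi(e)g(e)$, summed over the paying exits.

**Lemma 6.** *Every plan has value at most $\mathrm{OPT}+3\epsilon$.*

**Lemma 7.** *If $r\ge k^2D^2\beta^{-L}$, some plan has value at least $\mathrm{OPT}-O(\epsilon)$.*

**Finding the best plan.** Let $\mathcal C$ be a chain of bags, with their bits, starting at depth 0. An *extension* of $\mathcal C$ declares some children of its last bag to be exits. It groups the remaining children into new bags with bits, subject to (P1)–(P3). For the empty chain, the roots act as the children. Define

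$$\texttt{val}[\mathcal C]=\max_{\text{extensions}}\Big\{\sum_{\text{paying exits }e}w_\pi(e)g(e)+\sum_{\text{new bags }\mathcal B}\texttt{val}[\mathcal C,\mathcal B]\Big\}.\tag{2}$$

The constraints and weights below a bag depend on the rest of the plan only through its chain. Hence $\texttt{val}[\emptyset]$ is the largest value of a plan. A call has at most $(4B+1)^{2B}$ extensions, each making at most $2B$ further calls. The recursion therefore takes time $\mathrm{poly}(s)\exp(O(DB\log B))$. Radii too small for Lemma 7 are handled by enumeration.

### 3.5 A Nearly Matching Lower Bound

The natural reduction lets the noise select a random constraint and then tests it. Lemma 4 shows why this fails: the adversary can bias the selection until the constraints barely conflict. We therefore charge the adversary for biasing it.

A *selector* is a complete tree whose features are distinct and occur nowhere else. We generate each step of a selector from an independent uniform $\omega\in[0,1]$. The bit read is 1 when $\omega<\beta$ if the input bit is 0, and when $\omega<\alpha$ if the input bit is 1. The step is *forced* if the input bit is 1 and $\beta\le\omega<\alpha$.

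**Lemma 8.** *There is a constant $\gamma_1>0$ with the following property. From a 3-CNF formula with $m\ge2$ clauses and an integer $k\ge2$, one can construct in polynomial time a number $\mu_1$, positive integers*

$$h=\Theta(\log m),\qquad t=\Theta(\min\{\log k,\sqrt{\log m}\}),\qquad t^2\le h/2,$$

*and a read-$k$ tree of depth $O(h)$ with leaf scores in $[0,1]$. Its first $h$ levels form a selector. If $X$ counts the forced steps, then:*

*(a) for a satisfiable formula, some input that is zero on the selector has $\mathbb E[\mathrm{score}]\ge\mu_1$;*

*(b) if the formula is unsatisfiable, or the input is $0$, then $\mathbb E[\mathrm{score}\cdot\mathbb I\{X<t\}]\le\mu_1-\gamma_1$.*

We stack $n$ layers of this tree and charge $1/t$ for every 1 read in a selector. Satisfiability changes the total by order $n$, while the noise in the charge has order $\sqrt{nh}/t$. A gap of $\epsilon$ thus needs about $\epsilon^2h/t^2$ layers.

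**Proposition 9.** *Given a 3-CNF formula with $m\ge2$ clauses, $k\ge2$ and $\epsilon\in(0,1/2]$, put $H=\log m+(\epsilon\log m/\log k)^2$. In time $2^{O(H)}$ one can construct a read-$k$ tree of depth $O(H)$ and a number $\tau$ such that*

$$p_d(0)<\tau\ \text{ if the formula is satisfiable},\qquad p_d(0)\ge\tau+\epsilon\ \text{ otherwise}.$$

*For $\epsilon=1/2$ and any fixed $\delta>0$, the tree can be given $0/1$ leaves and $p_0(0)\ge1-\delta$, with $p_d(0)\le\delta$ in the first case and $p_d(0)\ge1-\delta$ in the second. The constants then depend on $\delta$.*

**Discussion.** By the last statement, the hardness is not caused by predictions close to $1/2$. The bound on the number of trees in Theorem 1 also cannot be dropped. The basic tests in §A.7 form a large forest in which each feature occurs twice and a constant accuracy is already NP-hard.

## 4 Conclusion

The single quantity $\Lambda$ governs the cost of certifying a smoothed decision tree. It connects the tractable case of [17] to NP-hardness through a range of intermediate complexities. The results are asymptotic, and we make no claim that the algorithm is practical. Removing the factor $(\log\log r)^2$ from the second exponent remains open, as does the treatment of numerical features and majority-vote forests.

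## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[2] A. Bojchevski, J. Gasteiger, and S. Günnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. *ICML*, 2020.

[3] H. Chen, H. Zhang, S. Si, Y. Li, D. Boning, and C.-J. Hsieh. Robustness verification of tree-based models. *NeurIPS*, 2019.

[4] J. M. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[5] F. Comets, T. Shiga, and N. Yoshida. Directed polymers in a random environment: Path localization and strong disorder. *Bernoulli*, 2003.

[6] M. Cygan, G. Kortsarz, and B. Laekhanukit. On subexponential running times for approximating directed Steiner tree and related problems. arXiv:1811.00710, 2018.

[7] R. Ettedgui et al. Towards evading the limits of randomized smoothing: A theoretical analysis. arXiv:2206.01715, 2022.

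[8] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[9] A. Healy. Randomness-efficient sampling within NC¹. *Computational Complexity*, 2008.

[10] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

[11] M. Z. Horváth, M. N. Müller, M. Fischer, and M. Vechev. (De-)Randomized smoothing for decision stump ensembles. *NeurIPS*, 2022.

[12] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.

[13] A. Kantchelian, J. D. Tygar, and A. D. Joseph. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

[14] D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, 1992.

[15] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 1967.

[16] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.

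[17] G.-H. Lee, Y. Yuan, S. Chang, and T. S. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.

[18] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

[19] L. Li, J. Zhang, T. Xie, and B. Li. Double sampling randomized smoothing. *ICML*, 2022.

[20] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, revised version.

[21] J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.

[22] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Computing*, 2007.

[23] E. Tewolde, C. Oesterheld, V. Conitzer, and P. W. Goldberg. The computational complexity of single-player imperfect-recall games. *IJCAI*, 2023.

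## A Proofs

### A.1 The proof of Proposition 3

Let $a=(1/2-\beta)/2$ and flip at most $\alpha^{-aD}/4$ features. Undoing the flips at depth at least $aD$ changes the prediction probability by at most $1/4$. After this change, the number of ones read is stochastically dominated by $\lceil aD\rceil+\mathrm{Bin}(D,\beta)$. It is at most $D/2$ with probability $1-e^{-\Omega(D)}$, which proves robustness for large $D$.

The prediction probability at $0$ satisfies $p\le1-\beta^D$. For a large enough odd $r=O(D)$, a majority vote on $r$ features has prediction probability at least $1-\beta^D$ at $0$. Scale its output so that this probability equals $p$. Flipping those $r$ features brings it below $1/2$, so $p$ alone cannot certify radius $r$. ∎

### A.2 The proof of Lemma 4

(a) No feature repeats on a path. The averaged walk is therefore a Markov chain whose branch probabilities differ from those of $\pi$ by at most $\theta$. Bounding KL divergence by $\chi^2$ divergence, each step contributes at most $\theta^2/(\alpha\beta)=\epsilon^2/D$. The chain rule and Pinsker's inequality give the claim.

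(b) If there are $q$ trees, write $\tilde w(u)=q^{-1}\prod_iP_i$ and $\tilde w(v)=q^{-1}\prod_iQ_i$. Here $P_i\in\{\alpha,\beta\}$ if feature $i$ is on the path to $u$, and $P_i=1$ otherwise. The $Q_i$ are defined in the same way for $v$. The pairs $(P_i,Q_i)$ are independent. Put $P_i'=P_i/\mathbb EP_i$ and $Q_i'=Q_i/\mathbb EQ_i$, both at least $\beta$. Then

$$\mathbb E\sqrt{P_i'Q_i'}=1-\tfrac12\,\mathbb E\big(\sqrt{P_i'}-\sqrt{Q_i'}\big)^2\le1.$$

Suppose $i$ occurs in $\mathrm{lit}(u)\triangle\mathrm{lit}(v)$. Resetting $i$ to 0 and resetting it to 1 give values of $P_i'/Q_i'$ that differ by a factor of at least $\alpha/\beta$. For one of these two outcomes, $P_i'$ and $Q_i'$ differ by a factor of at least $\sqrt{\alpha/\beta}$, so $(\sqrt{P_i'}-\sqrt{Q_i'})^2\ge8c_0$. That outcome has probability $\theta/2$, which gives $\mathbb E\sqrt{P_i'Q_i'}\le1-2c_0\theta$.

There are at least $\Delta(u,v)/2$ such features, and multiplying proves the first bound. The same computation with all $Q_i=1$ proves the second.

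(c) A stray node $u$ with leader $v$ satisfies $\tilde w(u)\le\sqrt{\tilde w(u)\tilde w(v)}$. Sum (b) over ordered pairs with a common feature in $I$ and $\Delta(u,v)>L$. The decision nodes have total weight at most $D$, so the result is at most

$$e^{-c_0\theta L}\sum_{(u,v)}\frac{\bar w(u)+\bar w(v)}2\le\frac{\epsilon}{kD^2}\cdot kD\le\epsilon.\qquad∎$$

### A.3 The proof of Lemma 5

**Truncation.** Replace each subtree rooted at depth $D$ by a leaf carrying its expected payoff under the input $0$. An input with at most $r$ ones assigns 1 to at most $kr$ of the removed nodes, each of weight at most $\alpha^D$. Its payoff changes by at most $kr\alpha^D\le\epsilon$.

**Pruning.** Choose an integer $M_0=O(L)$ with $\alpha^{M_0}\beta^{-2L}\le\epsilon/(kD)$. Call a decision node $u$ *late* if some node $v$ with the same feature satisfies

$$|\mathrm{lit}(v)\setminus\mathrm{lit}(u)|\le2L,\qquad \mathrm{depth}(u)\ge\mathrm{depth}(v)+M_0.$$

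Under an input $z$, common literals contribute equal factors to the two weights. Hence $w_z(u)\le\alpha^{M_0}\beta^{-2L}w_z(v)$. Each $v$ serves at most $k$ nodes $u$, so the late nodes have total weight at most $\epsilon$ under every input. Replace them by leaves of payoff 0.

**Property (1).** Let $u,v$ be nodes of the resulting forest with $\Delta(u,v)\le2L$. Consider a common literal, tested at depth $a$ on the path to $u$ and at depth $b$ on the path to $v$. We claim that $a<b+M_0$.

Otherwise take a violation with the least $b$. Every common literal at a depth $b'<b$ on the path to $v$ occurs on the path to $u$ at a depth $a'<b'+M_0<a$. Thus $\mathrm{lit}(v_b)\setminus\mathrm{lit}(u_a)\subseteq\mathrm{lit}(v)\setminus\mathrm{lit}(u)$. This makes $u_a$ late, a contradiction.

A literal of $\mathrm{lit}(v_j)\setminus\mathrm{lit}(u_j)$ is therefore either absent from $\mathrm{lit}(u)$ or has $b<j\le a<b+M_0$. There are at most $2L+M_0$ such literals. Both sets have size $j$, so (1) holds with $M=2(2L+M_0)$. ∎

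### A.4 The proof of Lemma 6

**Nearby nodes agree.** Let $u,v\in U$ have the same feature, with $\Delta(u,v)\le L$ and $\mathrm{depth}(v)\le\mathrm{depth}(u)$. By (1), (P1) and induction on $j$, the nodes $u_j$ and $v_j$ share a bag for every $j\le\mathrm{depth}(v)$. Condition (P2) gives $\pi(u)=\pi(v)$.

**Occurrences outside the plan.** Extend $\pi$ by zeros. Let $I$ be the set of features that receive a 1 somewhere. By (P3), $|I|\le D/\tau_1=r/(kD)$.

Let $Y$ be the set of nodes outside $U$ labelled by $I$, so that $|Y|\le r$. Replace these nodes by leaves of payoff 0, and write $G'$ for payoffs in the resulting forest. A node of $Y$ at or below a paying exit has weight below $\tau_2=\epsilon/r$. Hence $G'(\pi)$ is at least the value of the plan minus $\epsilon$.

**Rounding.** Work in this last forest, where every node labelled by $I$ lies in $U$. Let $A$ consist of $I$ and all features on paths to nodes labelled by $I$. Then $|A|\le kD|I|\le r$.

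Reset $\pi$ on $A$. For $i\in I$, let $z_i$ be the bit of the leader of $i$. For $i\in A\setminus I$, all nodes labelled $i$ carry one bit, which we take as $z_i$. Set the other coordinates to zero, so that $\|z\|_0\le r$.

Resets preserve agreement between nodes with the same feature. By the first step, $z$ and $\tilde\pi$ therefore differ only at stray nodes labelled by $I$. Lemma 4(c) and (a) give

$$\mathrm{OPT}\ge\mathbb E\,G'(z)\ge\mathbb E\,G'(\tilde\pi)-\epsilon\ge G'(\pi)-2\epsilon.\qquad∎$$

### A.5 The proof of Lemma 7

Let $z^*$ attain $\mathrm{OPT}$, and let $\tilde z$ be its reset on all features. We build a plan with the bits of $\tilde z$, so (P2) holds automatically. Unless stated otherwise, weights and walks refer to $\tilde z$, and probabilities include the reset. Call a node *light* if its weight is below $\tau_1$.

**Step 1: the flips of $z^*$ are rarely met at light nodes.** Let $S$ be the set of at most $kr$ nodes to which $z^*$ assigns 1. The hypothesis on $r$ gives $\beta^L/k\ge\tau_1$, so light nodes have depth at least $L$. By Lemma 4(b) and Cauchy–Schwarz,

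$$\sum_{u\in S}\mathbb E\big[\tilde w(u)\,\mathbb I\{\tilde w(u)<\tau_1\}\big]\le\sqrt{\tau_1}\,e^{-c_0\theta L}\sum_{u\in S}\sqrt{\bar w(u)}\le\frac{\epsilon}{kD^2}\sqrt{\tau_1krD}\le\epsilon.\tag{3}$$

**Step 2: stopping early loses little.** Let $e$ be the first node of the walk that is a leaf or has weight below $\tau_2$. The event of stopping at a given node is independent of the resets of the features in its subtree. By Lemma 4(a), the rest of the walk, conditioned on $e$, is within total variation distance $\epsilon$ of the walk of $z^*$ from $e$.

The walks of $z^*$ and $0$ agree until they meet $S$. The conditional expected payoff is thus at most $g(e)+\epsilon$, plus the conditional probability that the walk of $\tilde z$ meets $S$ at or after $e$. Any node of $S$ met there is light. By (3) and Lemma 4(a),

$$\mathbb E\,g(e)\ge\mathbb E\,G(\tilde z)-2\epsilon\ge\mathrm{OPT}-3\epsilon.\tag{4}$$

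**Step 3: condition (P3) is rarely violated.** Call a decision node *illegal* if it has bit 1 and weight in $[\tau_2,\tau_1)$. An illegal node lies in $S$ or has a feature that was reset. A path has $O(\log(kD/\epsilon))$ nodes with weights in this range. Given the history up to such a node, its feature is reset with probability $\theta$.

The hypothesis on $r$ gives $L\le\log r\le D$. By the definition of $L$, this implies $\log(kD/\epsilon)=O(\sqrt D)$. Together with (3), the walk meets an illegal node with probability at most $\epsilon+O(\theta\sqrt D)=O(\epsilon)$.

**Step 4: without stray nodes, neighborhoods grow slowly.** Fix $\tilde z$. Let $V$ be the set of decision nodes that are not stray and have no stray ancestor. Two nodes of $V$ with the same feature are within distance $2L$, because both are within $L$ of the leader.

Let $\Gamma_j$ be the graph on the nodes of $V$ at depth $j$ that joins pairs with $\Delta\le M$. Put $W=M+2L+1$. We claim that, for every integer $n\ge0$,

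$$\text{every ball of radius }2^n\text{ in }\Gamma_j\text{ has at most }k\,2^{(n+2)W}\text{ nodes.}\tag{5}$$

Suppose $j\ge W$ and $a,b$ are within distance 2 in $\Gamma_j$. Then $\Delta(a,b)\le2M$, so $|\mathrm{lit}(a)\setminus\mathrm{lit}(b)|\le M$. One of the last $M+1$ literals of $a$ therefore belongs to $\mathrm{lit}(b)$. Let $u$ and $v$ be the ancestors of $a$ and $b$ that test it. Since $\Delta(u,v)\le2L$, both have depth at least $j-W$. This has two consequences.

- Given $a$, there are at most $M+1$ choices of $u$, then $k$ choices of $v$, then $2^W$ choices of $b$. Every ball of radius 1 thus has at most $k4^W$ nodes. For $j<W$ this holds trivially.
- By (1), the ancestors $a_{j-W}$ and $b_{j-W}$ are equal or adjacent in $\Gamma_{j-W}$.

If $j\ge nW$, apply the second consequence $n$ times. The ancestors at depth $j-nW$ of a ball of radius $2^n$ lie in a ball of radius 1. Each has at most $2^{nW}$ descendants at depth $j$, which proves (5). If $j<nW$, the entire level has at most $k2^{nW}$ nodes.

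**Step 5: forming clusters.** Put $\eta=\epsilon/D$ and process each $\Gamma_j$ as follows. Pick a remaining node and grow a ball around it in the remaining graph. Stop as soon as the next layer weighs at most $\eta$ times the ball. Remove the ball as a *cluster*, discard that layer, and repeat.

Distinct clusters are not adjacent. The discarded weight is at most $\eta$ per level, hence at most $\epsilon$ in total. Each growth step multiplies the weight of the ball by more than $1+\eta$, and this weight stays in $[\beta^D/k,1]$. Every radius is therefore at most

$$R=\lceil2\eta^{-1}\ln(k\beta^{-D})\rceil=O(D^2/\epsilon).$$

By (5), every cluster has size at most

$$B:=k\,2^{(\lceil\log R\rceil+2)W}=2^{O(L\log(D/\epsilon))}.$$

**Step 6: the plan.** Put a decision node in $U$ if neither it nor any ancestor is stray, discarded, illegal, or of weight below $\tau_2$. Two nodes of $U$ at depth $j$ share a bag if their ancestors share a cluster at every depth $0,\dots,j$. Condition (P1) holds because distinct clusters are not adjacent and all roots are at distance 0. Condition (P3) holds by construction.

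If the walk meets no stray, discarded or illegal node, it leaves $U$ at the node $e$ of Step 2, which is a paying exit. By Lemma 4(c) and Steps 3 and 5, this fails with probability $O(\epsilon)$. By (4), the expected value of the plan is at least $\mathrm{OPT}-O(\epsilon)$. Some outcome of the reset attains this value. ∎

### A.6 The proof of Theorem 1

It suffices to estimate $\mathrm{OPT}$ within $O(\epsilon)$. Dividing $\epsilon$ by a constant then gives an estimate of $p_r(0)$ within $\epsilon/2$, from which we subtract $\epsilon/2$.

Apply Lemma 5. Here $D=O(\log r)$ and at most $k2^D$ features remain, so enumeration takes time $\mathrm{poly}(s)\exp(O(r\log r))$. This is enough when $\Lambda=\log r$.

Otherwise $1/\epsilon=O(\sqrt{\log r})$, which gives

$$L=O(\Lambda\log\log r),\qquad \log B=O(\Lambda(\log\log r)^2).$$

If $r<k^2D^2\beta^{-L}$, then $r=2^{O(L)}$ and enumeration is again fast enough. In the remaining case, evaluate (2) in time $\mathrm{poly}(s)\exp(O(DB\log B))$. By Lemmas 6 and 7, the result is within $O(\epsilon)$ of $\mathrm{OPT}$. ∎

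### A.7 The proof of Lemma 8

We use three published results.

- **Gap satisfiability** [8]. For some constant $\gamma_0>0$, 3SAT reduces in polynomial time to formulas with three distinct variables per clause and five occurrences per variable. Satisfiable formulas stay satisfiable. Otherwise, every assignment violates at least a $\gamma_0$ fraction of the clauses.
- **Expanders** [10, §8]. For every $N$ there is an explicit 8-regular multigraph on $N^2$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda=5\sqrt2/8$.
- **Expander walks** [9]. For a stationary walk $v_1,\dots,v_\ell$ on this graph and functions $F_i$ with values in $[0,1]$, the average of the $F_i(v_i)$ deviates from its mean by at least $a$ with probability at most $2e^{-a^2(1-\lambda)\ell/4}$.

Apply the first result to the formula, and put $\kappa=\beta/\alpha$.

**Step 1: basic tests.** Introduce a Boolean unknown $a_i$ for each variable. Introduce another, $a_{C,\sigma}$, for each clause $C$ and each of its seven satisfying assignments $\sigma$. For each clause impose the four equations

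$$\sum_\sigma a_{C,\sigma}=1,\qquad a_i+\sum_{\sigma:\,\sigma_i=0}a_{C,\sigma}=1\quad(i\in C).$$

Given the $a_i$, these are solvable exactly when the $a_i$ satisfy $C$.

Create one feature for each occurrence of an unknown in an equation. Create one *test* for each unknown and one for each equation. A test reads its $n\le7$ incident features in order and stops at the first 1. It scores $b/\alpha^n$ if it reads only zeros, and 0 otherwise. If $j$ of its input bits are 1, its expected score is $b\kappa^j$. Every feature occurs exactly twice.

- For an unknown, take $b=n/(1-\kappa^n)$. Then $b\kappa^j+j$ is strictly convex and has equal values at $0$ and $n$. It is maximal exactly when the incident bits agree.
- For an equation, take $b=-2/(1-\kappa^2)$. The increments of $b\kappa^j-j$ are $2\kappa^j/(1+\kappa)-1$, so it is maximal exactly at $j=1$.

When these functions are summed over all tests, the terms $+j$ and $-j$ cancel. Their sum is thus the total expected score. For a satisfiable formula they can all be maximal at once.

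For any input, define an assignment by reading one fixed incident feature of each $a_i$. If it violates a clause, one of the fourteen tests for that clause's equations and unknowns falls short of its maximum by at least a constant. Each test belongs to at most five clauses. Also, at the input $0$ all equation tests fall short.

Rescale all scores into $[0,1]$ by one increasing affine map. We obtain $N=\mathrm{poly}(m)$ tests, a computable number $\mu$ and a constant $\gamma>0$ with the following property. For a satisfiable formula, some input has average expected score $\mu$. In the *negative case*, meaning that the formula is unsatisfiable or the input is $0$, this average is at most $\mu-\gamma$.

**Step 2: compound tests.** Take $N$ disjoint copies of the basic tests and index them by the vertices of the expander. Then take $\ell$ disjoint copies of this whole system. For each walk $(v_1,\dots,v_\ell)$, a compound test runs test $v_i$ of system $i$ for $i=1,\dots,\ell$. It scores 1 if the average score is at least $\mu-\gamma/2$, and 0 otherwise.

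There are $N^28^{\ell-1}$ compound tests, each of depth at most $7\ell$. A basic test belongs to $8^{\ell-1}$ of them. It has at most 8 leaves, so it is repeated at most $8^{\ell-1}$ times within each. Every feature therefore occurs at most $64^\ell$ times.

Given the walk, the $\ell$ scores are independent. The expander walk bound and Hoeffding's inequality give a constant $c_1>0$ with the following property. The average expected score can be made at least $1-4e^{-c_1\ell}$ for a satisfiable formula, and it is at most $4e^{-c_1\ell}$ in the negative case.

For an integer $t\ge1$, put $T=\lceil16t/(\alpha-\beta)\rceil$ and $\ell=C_1t$. Choose the integer constant $C_1$ so that $4e^{-c_1\ell}\kappa^{-T}\le1/8$ for all $t\ge1$. If $\log k<6C_1$, use the basic tests and $t=1$. Otherwise use the compound tests with

$$t=\min\{\lfloor\log k/(6C_1)\rfloor,\ \lfloor\sqrt{\log m}\rfloor\}.$$

Either way there are $N'=\mathrm{poly}(m)$ tests, and each feature occurs at most $k$ times.

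**Step 3: the selector.** Choose $h=\Theta(\log m)$ with $h\ge2t^2$ and $(h+1)N'\alpha^h\le1/2$. Classify the leaves of a selector of height $h$ by the number of ones on their paths. Split each class into groups of $N'$ leaves and a remainder of fewer than $N'$ leaves. Attach a fresh copy of the system of tests to each group, one test per leaf. Give the remaining leaves score 0.

When the selector input is zero, the leaves of a group are equally likely, and the groups have total probability $\nu\ge1/2$.

For the basic tests, set $\mu_1=\nu\mu$, which gives (a). On the event $X=0$, the walk reaches the selector leaf that it would have reached with selector input zero. In the negative case this gives $\mathbb E[\mathrm{score}\cdot\mathbb I\{X<1\}]\le\nu(\mu-\gamma)\le\mu_1-\gamma/2$.

For the compound tests, set $\mu_1=3/8$. Then (a) holds because $\nu\cdot7/8>3/8$. For (b), split according to the number of selector nodes with input bit 1 that the walk visits.

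- A selector leaf with fewer than $T$ such nodes on its path has at most $\kappa^{-T}$ times its probability under selector input zero. These leaves contribute at most $4e^{-c_1\ell}\kappa^{-T}\le1/8$.
- Each such node gives a forced step with probability $\alpha-\beta$, independently of the past. The probability of visiting at least $T$ of them while $X<t$ is at most $\Pr(\mathrm{Bin}(T,\alpha-\beta)<t)$. This is at most $1/8$ by Chebyshev's inequality.

The total is at most $\mu_1-1/8$. Take $\gamma_1=\min\{\gamma/2,1/8\}$. ∎

### A.8 The proof of Proposition 9

**Small $\epsilon$.** Stack $n$ layers of the tree of Lemma 8, attaching a copy with fresh features to every leaf of the previous layer. The result is still read-$k$. We will choose $n$ with $nt^2\le h$.

Let $b=\lceil\sqrt{nh}\rceil\ge nt$. Fix an integer $Q$ with $1/(4Q^2)\le\gamma_1/2$, and define

$$\psi(o)=\mathrm{clip}_{[0,1]}\Big(\frac12-\frac{o-\beta nh}{2(Q+1)b}\Big),\qquad \eta=\frac{nt}{2(Q+1)b}\le1.$$

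If the path to a final leaf reads $O$ ones in its selectors, give that leaf the payoff

$$\frac12\Big(\psi(O)+\frac\eta n\sum_{i=1}^n\mathrm{score}_i\Big).$$

Let $Z$ count the selector steps with $\omega<\beta$, and let $X_i$ count the forced steps in layer $i$. Then $O=Z+\sum_iX_i$, and $Z\sim\mathrm{Bin}(nh,\beta)$ for every input. By Chebyshev's inequality, the event $\mathcal E=\{|Z-\beta nh|>Qb\}$ has probability at most $\gamma_1/2$.

The function $\psi$ is nonincreasing, and outside $\mathcal E$ it is linear on $[Z,Z+nt]$. Outside $\mathcal E$ we therefore have

$$\psi(O)\le\psi(Z)-\frac\eta n\,|\{i:X_i\ge t\}|.$$

Scores are at most 1, so on every outcome

$$2\cdot\mathrm{payoff}\le\psi(Z)+\frac\eta n\sum_{i=1}^n\mathrm{score}_i\,\mathbb I\{X_i<t\}+\eta\,\mathbb I\{\mathcal E\}.$$

Apply Lemma 8(b) to each layer, conditioned on the copy reached. If the formula is unsatisfiable, or $z=0$, then

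$$2G(z)\le\mathbb E\psi(Z)+\eta(\mu_1-\gamma_1/2).$$

If the formula is satisfiable, use the input of Lemma 8(a) in every copy. Then $O=Z$, and

$$2G(z)\ge\mathbb E\psi(Z)+\eta\mu_1.$$

The two bounds on $G$ are computable and differ by $\eta\gamma_1/4=\Omega(t\sqrt{n/h})$. Taking $n=\lceil C\epsilon^2h/t^2\rceil$ for a large constant $C$ makes this difference exceed $\epsilon$. Since $p_d(0)=1-\max_zG(z)$, this yields $\tau$.

The requirement $nt^2\le h$ holds whenever $\epsilon\le\epsilon_0:=(2C)^{-1/2}$, because $t^2\le h/2$. The depth is $O(nh)=O(h+\epsilon^2h^2/t^2)=O(H)$.

**Large $\epsilon$.** Build the tree for $\epsilon_0$ and stack $n'$ layers of fresh copies of it. Give a final leaf payoff 1 if the average of its $n'$ payoffs exceeds the midpoint of the two bounds above, and 0 otherwise.

Those bounds hold for each layer conditioned on the past. By Azuma's inequality [15], $n'=O(\epsilon_0^{-2}\log(1/\delta))$ layers give $\max_zG(z)\ge1-\delta$ for a satisfiable formula. They give $G(z)\le\delta$ if the formula is unsatisfiable or $z=0$. This proves the last statement. With $\delta=1/5$, it also covers $\epsilon_0<\epsilon\le1/2$. ∎

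### A.9 The proof of Theorem 2

We have $\Lambda\ge\sqrt{\log r}$. Given a formula with a large number $m$ of clauses, take the least power of two $r$ for which $\Lambda\ge C\log m$, where $C$ is a large constant. The doubling assumption gives $\Lambda=O(\log m)$, and hence $\log r=O(\log^2m)$.

The definition of $\Lambda$ gives $H\le(C^{-1}+C^{-2})\log r$. For large $C$, the tree of Proposition 9 therefore has at most $r$ features and is built in time $\mathrm{poly}(r)$. Add unused features so that $d=r$. An $\epsilon$-certificate at radius $r$ is then below $\tau$ exactly when the formula is satisfiable.

An algorithm with running time $\mathrm{poly}(s)\exp(2^{c\Lambda})$ would thus decide 3SAT in time $2^{O(\log^2m)}\exp(m^{O(c)})$. If one existed for every $c>0$, we would have $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. Finally, if $\Lambda=\Omega(\log r)$, then $r=\mathrm{poly}(m)$ and the reduction runs in polynomial time. ∎
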